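# A COMMON FINITE NET AND THE CONVERGENCE RATE OF EMPIRICAL ESTIMATES UNDER A CHANCE CONSTRAINT

Claude

*Autonomous unpublished manuscript*

Kaňková [4] bounded the errors of the empirical feasible set and the empirical optimal value of a chance constrained program, for independent and for stationary $\Phi$-mixing samples. In her model the decisions are nonnegative, and the constraint functions vanish at the origin, increase at least linearly and are locally Lipschitz. The random right-hand side is carried by a box, on which its density lies between two positive constants. For the optimal value, the objective is locally bounded and Lipschitz in the decision.

We give a short proof of the four theorems of [4], under the same assumptions and with better constants. It uses one deterministic finite set which, with high probability, lies in both feasible sets and is a net for both.

## 1. INTRODUCTION

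Let $E_n$ be Euclidean $n$-space and $E_n^+$ its nonnegative orthant. Inequalities between vectors are componentwise. Let $\xi$ be a random vector in $E_l$, and let $\xi^1,\xi^2,\dots$ be observations with the law of $\xi$. Given continuous maps $f=(f_1,\dots,f_l):E_n^+\to E_l$ and $g:E_n\times E_l\to E_1$, put

$$p(x)=P\{\xi\ge f(x)\},\qquad p_N(x)=\frac1N\,\#\{k\le N:\xi^k\ge f(x)\},$$

$$G(x)=Eg(x,\xi),\qquad G_N(x)=\frac1N\sum_{k=1}^N g(x,\xi^k).$$

Fix $\alpha\in(0,1)$ and $\delta>0$. For real $\beta$ define

$$X(\beta)=\{x\in E_n^+:p(x)\ge\min(\beta,1)\},\qquad X_N(\alpha)=\{x\in E_n^+:p_N(x)\ge\alpha\},$$

and write $X(\alpha,\delta)$ for the $\delta$-neighbourhood of $X(\alpha)$. We compare $X_N(\alpha)$ with $X(\alpha)$, and

$$v_N=\inf_{X_N(\alpha)}G_N\qquad\text{with}\qquad v=\inf_{X(\alpha)}G.$$

The assumptions are those of [4].

i) $f(0)=0$, and there are $\gamma_1,\gamma_2>0$ such that, for every $i$,

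- a) $f_i(x)-f_i(y)\ge\gamma_1\sum_j(x_j-y_j)$ whenever $0\le y\le x$;
- b) $f_i(x)-f_i(y)\le\gamma_2\|x-y\|$ whenever $0\le y<x$ and $x,y\in X(\alpha,2\delta)$.

ii) $\xi$ is carried by $Q=\prod_{i=1}^l[0,c_i]$ and has a density $h$ with $0<\vartheta_1\le h\le\vartheta_2$ on $Q$.

The results on the optimal value also require:

iii) For every $z\in Q$, the function $g(\cdot,z)$ is $L$-Lipschitz on $X(\alpha,2\delta)$ and bounded there in absolute value by $M>0$.

The argument of [4] has seven lemmas. It estimates $p_N-p$ and $G_N-G$ uniformly on neighbourhoods of $X(\alpha)$, bounds the Hausdorff distance between level sets of $p$, and then combines these three estimates. The subject is continued in [5]. Related results likewise come from stability under perturbations of the law [2, 7], or from a uniform estimate obtained through a net [8]. Luedtke and Ahmed [6] prove feasibility of empirical solutions by reducing the question to finitely many points, using monotonicity when the right-hand side is random.

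The two volume comparisons in Lemma 1 below come from [4], as does the use of a grid with pointwise tail bounds. Testing feasibility at finitely many points is in the manner of [6]. The simplification is to notice that *the test points expected to be feasible already form a net of both feasible sets*. This gives the Hausdorff bound at once and reduces both programs to minimization over the same finite set. None of the three intermediate estimates is then needed.

## 2. AUXILIARY DEFINITIONS

**Definition 1.** The Hausdorff distance of nonempty sets $A,B\subset E_n$ is
$$\Delta[A,B]=\max\Big\{\sup_{a\in A}\operatorname{dist}(a,B),\ \sup_{b\in B}\operatorname{dist}(b,A)\Big\}.$$

**Definition 2.** A strictly stationary sequence $\{\xi^k\}$ is $\Phi$-mixing if $\Phi(k)\to0$ and
$$|P(A\cap B)-P(A)P(B)|\le\Phi(k)P(A)$$
for all $j$, all $k\ge1$, all $A\in\sigma(\xi^i:i\le j)$ and all $B\in\sigma(\xi^i:i\ge j+k)$. We then put
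$$B_N=\frac1{N^2}\Big[N+\sum_{k=1}^N(N-k)\Phi(k)\Big].$$

For $t,d>0$ set

$$K=\vartheta_2\gamma_2\sum_{i=1}^l\prod_{\nu\ne i}c_\nu,\qquad \rho=\frac1{\gamma_1}\Big(\frac{2t}{\vartheta_1}\Big)^{1/l},\qquad \varepsilon=t-Kd.$$

We call $(t,d)$ *admissible* if $d<\delta$, $\rho<\delta$ and $Kd<t$.

Let $D_j$ be the length of the projection of $X(\alpha,2\delta)$ on the $j$-th axis. It is finite, by Lemma 1 a) below with $y=0$. As in [4], put
$$m=m[X(\alpha,2\delta),d]=\prod_{j=1}^n m_j,$$
where the $m_j$ are integers with $nD_j/d\le m_j\le nD_j/d+1$.

## 3. MAIN RESULTS

### a) Independent Case

**Theorem 1.** Assume i), ii). Let $(t,d)$ be admissible and let the $\xi^k$ be independent. Then, with probability at least $1-m\exp(-2N\varepsilon^2)$,

$$X(\alpha+t)\subset X_N(\alpha)\subset X(\alpha-t)\qquad\text{and}\qquad\Delta[X(\alpha),X_N(\alpha)]\le\rho. \tag{1}$$

**Theorem 2.** If iii) holds in addition to the assumptions of Theorem 1, then for every $\eta>0$

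$$P\{|v-v_N|\ge L\rho+\eta\}\le m\exp(-2N\varepsilon^2)+2m\exp\Big(-\frac{N\eta^2}{2M^2}\Big).$$

### b) Dependent Case

**Theorem 3.** Assume i), ii). Let $(t,d)$ be admissible and let $\{\xi^k\}$ be $\Phi$-mixing. Then (1) holds with probability at least $1-mB_N/\varepsilon^2$.

**Theorem 4.** If iii) holds in addition to the assumptions of Theorem 3, then for every $\eta>0$

$$P\{|v-v_N|\ge L\rho+\eta\}\le mB_N\Big(\frac1{\varepsilon^2}+\frac{4M^2}{\eta^2}\Big).$$

**Remark.** These statements contain Theorems 1–4 of [4]. The radius in those theorems is
$$t_0/2=\frac{\sqrt n}{\gamma_1}\Big(\frac{2t}{\vartheta_1}\Big)^{1/l}=\sqrt n\,\rho.$$
We read its radicals as Lemmas 1 and 3 of [4] require: the second is an $l$-th root, and $\gamma_1$ stands outside the first.

All four theorems of [4] assume $d<\delta$ and $t_0/2<\delta$. They also assume $Kd<t/6$, or $Kd<t/3$ in Theorem 3. Hence $(t,d)$ is admissible, with $\varepsilon>5t/6$ or $\varepsilon>2t/3$ respectively. For $L>0$ choose $\eta=Lt_0/2$, so that $L\rho+\eta\le Lt_0$. (For $L=0$ the value bounds of [4] are trivial.) The bounds on the probability of failure then compare as follows.

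| Theorem | In [4] | Here |
|---|---|---|
| 1 | $2me^{-Nt^2/18}$ | $me^{-25Nt^2/18}$ |
| 2 | $2me^{-Nt^2/18}+2me^{-NL^2t_0^2/(72M^2)}$ | $me^{-25Nt^2/18}+2me^{-NL^2t_0^2/(8M^2)}$ |
| 3 | $72\,mB_N/t^2$ | $9\,mB_N/(4t^2)$ |
| 4 | $288\,mB_N\big(t^{-2}+M^2(Lt_0)^{-2}\big)$ | $mB_N\big(\tfrac{36}{25}t^{-2}+16M^2(Lt_0)^{-2}\big)$ |

The further condition $d<t/6$ in Theorems 2 and 4 of [4] is not needed.

## 4. APPENDIX

Throughout, i) and ii) hold and $(t,d)$ is admissible. The functions $p$ and $p_N$ are nonincreasing, and $p(0)=1$. Since $\xi$ has a density, $p$ is continuous. After discarding a null set, every observation lies in the interior of $Q$. Thus $p_N(x)>0$ implies $p(x)>0$.

**Lemma 1.** Let $0\le y\le x$.

a) If $p(x)>0$, then $p(y)-p(x)\ge\vartheta_1(\gamma_1\|x-y\|)^l$.

b) If $y<x$ and $x,y\in X(\alpha,2\delta)$, then $p(y)-p(x)\le K\|x-y\|$.

**Proof.** The difference $p(y)-p(x)$ is the probability that $\xi$ lies in $W=\{z\in Q:z\ge f(y),\ z\not\ge f(x)\}$.

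If $p(x)>0$, then $f(x)\in Q$. So $W$ contains the box $\prod_i[f_i(y),f_i(x))$, whose edges have length at least $\gamma_1\|x-y\|$. This proves a).

Also, $W$ is covered by the $l$ slabs $\{z\in Q:f_i(y)\le z_i<f_i(x)\}$. Under the assumptions of b), each has thickness at most $\gamma_2\|x-y\|$. This proves b). $\square$

Put
$$Y=\{x\in E_n^+:p(x)>0,\ p(x)\ge\alpha-t\}.$$
By Lemma 1 a) and the definition of $\rho$,

$$x\in Y,\quad 0\le y\le x,\quad p(y)\le p(x)+2t\quad\Longrightarrow\quad\|x-y\|\le\rho. \tag{2}$$

If $x\in Y\setminus X(\alpha)$, the segment from $0$ to $x$ contains a point $y$ with $p(y)=\alpha$, and (2) applies to it. Hence $Y\subset X(\alpha,\delta)$.

Let $\Lambda=(d/n)\{0,1,2,\dots\}^n$. For $x\in Y$, obtain $x^-\in\Lambda$ by rounding each coordinate down, and put $x^+=x^-+(d/n)(1,\dots,1)$. Then $x^-\le x<x^+$ and $\|x^+-x^-\|\le d<\delta$. Both points therefore lie in $X(\alpha,2\delta)$, and Lemma 1 b) gives

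$$p(x)-Kd\le p(x^+)\le p(x)\le p(x^-)\le p(x)+Kd. \tag{3}$$

**Lemma 2.** Let $x\in E_n^+$, $\beta>0$ and $\beta\ge\max\{p(x),\alpha-t\}$. Then there is $s\in\Lambda\cap Y$ with $s\le x$ and
$$\min(\beta,1)\le p(s)\le\beta+Kd.$$

**Proof.** Choose $y$ on the segment from $0$ to $x$ with $p(y)=\min(\beta,1)$. Then $y\in Y$, and by (3) we may take $s=y^-$. $\square$

We test feasibility on the two disjoint deterministic sets

$$S=\Lambda\cap X(\alpha+\varepsilon),\qquad T=\{s\in\Lambda\cap Y:p(s)\le\alpha-\varepsilon\}.$$

Together they have at most $m$ points. Indeed, both lie in $\Lambda\cap Y$. If $e_j$ is the $j$-th unit vector, then $X(\alpha,2\delta)$ contains $0$ and $Y+de_j$. So the $j$-th coordinate of a point of $\Lambda\cap Y$ lies in $[0,D_j-d]$, and it takes at most $n(D_j-d)/d+1\le m_j$ values.

**Lemma 3.** On the event
$$\Omega_0=\{S\subset X_N(\alpha),\ T\cap X_N(\alpha)=\emptyset\}$$
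the relations (1) hold. If iii) is satisfied, then on $\Omega_0$ also

$$|v-v_N|\le L\rho+\max_S|G-G_N|. \tag{4}$$

**Proof.** *Inner inclusion.* Let $x\in X(\alpha+t)$. If $\alpha+t\le1$, then $x^+\in S$ by (3), so $p_N(x)\ge p_N(x^+)\ge\alpha$. Otherwise $p(x)=1$, and Lemma 1 a) with $y=0$ gives $x=0\in S\subset X_N(\alpha)$.

*Outer inclusion.* Let $p(x)<\alpha-t$. Lemma 2 with $\beta=\alpha-t$ gives $s\in T$ with $s\le x$, so $p_N(x)\le p_N(s)<\alpha$. Thus $X_N(\alpha)\subset X(\alpha-t)$. Since $p>0$ on $X_N(\alpha)$, we even have $X_N(\alpha)\subset Y$.

*The common net.* Let $x\in Y$, and apply Lemma 2 with $\beta=p(x)+t+\varepsilon\ge\alpha+\varepsilon$. This gives $s\in S$ with $s\le x$ and
$$p(s)\le p(x)+t+\varepsilon+Kd=p(x)+2t.$$
By (2), $\|x-s\|\le\rho$. We have shown that

$$S\subset X(\alpha)\subset Y,\qquad S\subset X_N(\alpha)\subset Y,\qquad \operatorname{dist}(x,S)\le\rho\ \text{ for all }x\in Y.$$

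Hence $\Delta[X(\alpha),X_N(\alpha)]\le\rho$. Under iii), both $G$ and $G_N$ are $L$-Lipschitz on $Y$, so

$$0\le\min_SG-v\le L\rho,\qquad 0\le\min_SG_N-v_N\le L\rho.$$

Subtracting gives (4). $\square$

It remains to apply the two standard tail bounds that [4] also uses. Let $\varkappa$ be a measurable map of $Q$ into an interval of length $R$, and put $A_N=N^{-1}\sum_{k=1}^N\varkappa(\xi^k)-E\varkappa(\xi)$. For independent observations, Hoeffding's inequality [3, Theorem 2] states that

$$P\{A_N\ge u\}\le\exp(-2Nu^2/R^2),\qquad u>0, \tag{5}$$

and the same holds for $-A_N$.

For a $\Phi$-mixing sequence, $|\operatorname{cov}(U,V)|\le2\Phi(k)\|U\|_\infty\|V\|_\infty$ whenever $U$ and $V$ are measurable with respect to the two $\sigma$-algebras of Definition 2 [1, §20]. Shift $\varkappa$ so that $|\varkappa|\le R/2$. Summing the covariances gives $EA_N^2\le R^2B_N$, and so

$$P\{|A_N|\ge u\}\le R^2B_N/u^2,\qquad u>0. \tag{6}$$

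**Proof of Theorems 1 and 3.** A point $s$ with $p(s)=1$ belongs to $X_N(\alpha)$ almost surely. Any other $s\in S$ can lie outside $X_N(\alpha)$ only if $p(s)-p_N(s)\ge\varepsilon$. A point $s\in T$ can lie in $X_N(\alpha)$ only if $p_N(s)-p(s)\ge\varepsilon$.

Apply (5) or (6), with $R=1$, at each of these at most $m$ points. The probability that $\Omega_0$ fails is at most $m\exp(-2N\varepsilon^2)$ or $mB_N/\varepsilon^2$, respectively. Lemma 3 completes the proof. $\square$

**Proof of Theorems 2 and 4.** By (4), the inequality $|v-v_N|\ge L\rho+\eta$ requires either that $\Omega_0$ fails or that $|G(s)-G_N(s)|\ge\eta$ for some $s\in S$. The first probability has just been bounded. For the second, apply (5) or (6) with $\varkappa=g(s,\cdot)$ and $R=2M$ at each of the at most $m$ points of $S$. $\square$

**Remarks.** 1. Each conclusion has been shown to hold on an explicit measurable event. The bounds are therefore valid with inner and outer probabilities, and no measurability argument for $v_N$ or $\Delta$ is required.

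2. If $v\ge I>0$, Theorems 2 and 4 also bound the probability that $|v-v_N|/v\ge(L\rho+\eta)/I$. We make no claim about the particular relative-error formulas printed in Corollaries 1 and 2 of [4].
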